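# The price of a second basis in the polished tail condition

Claude

*Autonomous unpublished manuscript*

Szabó, van der Vaart and van Zanten [14, 15] proved that empirical and hierarchical Bayes credible balls, enlarged by a constant factor, have adaptive size and cover all parameters with a polished tail. Castillo [4] and Rousseau [12] drew attention to the dependence of this condition on a basis. Section 5 of the rejoinder [15] replies that a parameter can be well behaved only in relation to a method. This leaves open whether a better method covers the polished tails of several bases at once. We show that in general no method, Bayesian or not, can do so without a polynomial loss in size.

The Volterra operator is an example. For $\beta$-smooth parameters, and sufficiently large constants in the polished tail condition, the smallest possible diameters are as follows.

| Requirement on the confidence set | Optimal diameter |
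|---|---|
| Covers the polished tails of the eigenbasis | $n^{-\beta/(2\beta+3)}$ |
| Also covers those of the Legendre basis | $n^{-\beta/(2\beta+4)}$ |
| Also commutes with sign changes, as the balls of [14, 15] do | $n^{-\beta/(2\beta+5)}$ |

The loss occurs although Legendre polynomials approximate every smoothness class at the optimal rate.

Sections 1 and 2 contain definitions and tools. Section 3 treats bases with optimal approximation rates in mildly ill-posed problems, and gives a necessary and sufficient condition under which such a basis can be added at no cost. Sections 4 and 5 concern the Legendre basis and credible sets. Section 6 gives sharp bounds for bases with slower approximation rates and for infinite families of bases. Earlier work is discussed in the last section.

## 1. Polished tails relative to a basis

We observe
$$X_i=\kappa_i\theta_i+n^{-1/2}Z_i,\qquad i=1,2,\ldots,$$
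where $\theta\in\ell^2$, the $Z_i$ are independent standard normal, and the known numbers $\kappa_i$ satisfy $\kappa_i\asymp i^{-p}$ for some $p\ge0$. The standard basis $e=(e_i)$ is the eigenbasis of the operator $Ke_i=\kappa_ie_i$. Let $E_M$ be the projection on the coordinates $i\le M$, and $\Delta_k$ the projection on the coordinates $2^k\le i<2^{k+1}$. We write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

A *basis* is an ordered orthonormal basis $\phi=(\phi_j)$ of $\ell^2$. Given $\phi$, let $P_N$ be the projection on the span of $\phi_1,\ldots,\phi_N$, let $D\phi_j=j\phi_j$, and put
$$t_N^\phi(\theta)^2=\sum_{j\ge N}\langle\theta,\phi_j\rangle^2 .$$
For $L_0\ge2$ and integers $N_0\ge1$, $\rho\ge2$, the polished tail class of $\phi$ is
$$\Theta_{pt}^\phi=\Big\{\theta:\ t_N^\phi(\theta)^2\le L_0\sum_{j=N}^{\rho N}\langle\theta,\phi_j\rangle^2\ \text{ for all }N\ge N_0\Big\}.$$

We call $\theta$ *self-similar of order $\sigma$ in $\phi$* if $c_1N^{-\sigma}\le t_N^\phi(\theta)\le c_2N^{-\sigma}$ for all $N$ and some $c_1,c_2>0$. There is then a number $\rho_0$, depending only on $\sigma$ and $c_2/c_1$, such that for $\rho\ge\rho_0$,
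$$\sup_NN^\sigma t_N^\phi(h)\le c_1/2\quad\Longrightarrow\quad\theta+h\in\Theta_{pt}^\phi .\tag{1.1}$$
Indeed, $\theta+h$ is self-similar with constants $c_1/2$ and $2c_2$, so that its tails satisfy $t_{\rho N}^2\le t_N^2/2$. Note that the supremum in (1.1) is at most $\|D^\sigma h\|$.

Smoothness is always measured in the eigenbasis, by
$$\mathcal S^\beta(R)=\{\theta:\ t_N^e(\theta)\le RN^{-\beta}\text{ for all }N\}.$$
These classes contain the Sobolev balls and hyperrectangles of order $\beta$. The minimax rate is $\epsilon_n=n^{-\beta/(1+2\beta+2p)}$.

Fix $\gamma\in(0,1/2)$. We use three terms for a possibly randomized confidence set $\hat C_n$.

- It is *honest* over $\Theta$ if $P_\theta(\theta\in\hat C_n)\ge1-\gamma$ for all $\theta\in\Theta$. The sets we construct are honest for every $n$, and the lower bounds on rates use honesty only for large $n$.
- Its *size on $\mathcal S^\beta$* is $\sup_{\theta\in\mathcal S^\beta(R)}(\mathrm E_\theta\operatorname{diam}^2\hat C_n)^{1/2}$, where $R>0$ is arbitrary and fixed.
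- It is *symmetric* if, for every change of signs $S$ of the coordinates, the set computed from $SX$ is distributed, given $X$, as $S\hat C_n$.

If the prior is invariant under sign changes, then the credible balls around the posterior mean are symmetric. This remains true when the prior is selected from a family of such priors by marginal likelihood.

For large $\rho$, a set that is honest over $\Theta_{pt}^e$ has size $\gtrsim\epsilon_n$. This is the usual application of Fano's lemma to the parameters $\theta_i=\pm ci^{-1/2-\beta}$, which lie in $\mathcal S^\beta(R)\cap\Theta_{pt}^e$ for small $c$.

We call $\phi$ *efficient* if $\sup_{\theta\in\mathcal S^\beta(1)}t_N^\phi(\theta)\lesssim N^{-\beta}$ for every $\beta>0$. Draws from the prior $\Pi_\beta=\bigotimes_iN(0,i^{-1-2\beta})$ of [14] have the same order in every efficient basis.

**Lemma 1.1.** *If $\phi$ is efficient, then $\Pi_\beta$-almost every $\theta$ is self-similar of order $\beta$ in both $e$ and $\phi$, and satisfies*
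$$t_N^e(\theta)\lesssim N^{-\beta},\qquad|\theta_i|\lesssim i^{-1/2-\beta}\log(2i).\tag{1.2}$$

*Proof.* The Borel–Cantelli lemma, applied to $\|\Delta_k\theta\|$ and to $\theta_i$, gives (1.2). Efficiency then gives the upper bound on $t_N^\phi(\theta)$. The span of $e_1,\ldots,e_{2N}$ has an $N$-dimensional subspace orthogonal to $\phi_1,\ldots,\phi_N$. Projecting on it shows that $t_N^\phi(\theta)^2$ is stochastically larger than $(2N)^{-1-2\beta}\chi_N^2$. The lower bound follows by Borel–Cantelli, also for $\phi=e$. ∎

## 2. Two bounds on the diameter

An honest set must accommodate every admissible perturbation that cannot be detected. Put $\xi=(1-2\gamma)/4$.

**Lemma 2.1.** *Let $\theta\in\Theta$ and $h\sim N(0,\Gamma)$, with $\Gamma$ of finite rank. Suppose that $\theta+h\in\Theta$ on an event of probability at least $1-\xi$, and that $n\|K\Gamma K\|_{HS}\le\xi$. Then every set that is honest over $\Theta$ satisfies*
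$$P_\theta\big(\operatorname{diam}^2\hat C_n\ge\xi^2\operatorname{tr}\Gamma/4\big)\ge\xi .$$

*Proof.* Let $d^2=\xi^2\operatorname{tr}\Gamma/4>0$. Then
$$P(\|h\|<d)\le\exp(1)\,\mathrm E\exp(-\|h\|^2/d^2)\le\exp(1)\,(1+8/\xi^2)^{-1/2}\le\xi .$$
Hence, under the mixture $\mathrm EP_{\theta+h}$, the set $\hat C_n$ contains a point at distance at least $d$ from $\theta$ with probability at least $1-\gamma-2\xi$. The mixture is Gaussian, and its Kullback–Leibler divergence from $P_\theta$ is at most $\|nK\Gamma K\|_{HS}^2/4$. By Pinsker's inequality the same event has $P_\theta$-probability at least $1-\gamma-3\xi$. Now intersect it with $\{\theta\in\hat C_n\}$. ∎

Suppose that $\theta$ is self-similar of order $\sigma$ in $\phi$, that $\rho\ge\rho_0$, and that $\Theta\supset\Theta_{pt}^\phi$. By (1.1) and Markov's inequality, the first hypothesis of the lemma holds as soon as
$$\operatorname{tr}(\Gamma D^{2\sigma})\le\xi c_1^2/4.\tag{2.1}$$

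For upper bounds we split the sample, as in [11]. If $Z'$ is an independent copy of $Z$, then $X'=X+Z'/\sqrt n$ and $X''=X-Z'/\sqrt n$ are independent. Put $Y_i=X_i'/\kappa_i$ and
$$\hat\theta=\sum_k\Delta_kY\,1\{\|\Delta_kY\|>2\lambda_k\},\qquad\lambda_k^2=C2^{k(1+2p)}/n .$$
If the noise in block $k$ has norm at most $\lambda_k$, then the error in this block is at most $3\min(\|\Delta_k\theta\|,\lambda_k)$. Otherwise the error is at most three times the norm of the noise. For large $C$ the latter events contribute $O(1/n)$ to the risk. Thus $\mathrm E_\theta\|\hat\theta-\theta\|^2\lesssim\epsilon_n^2$ uniformly on $\mathcal S^\beta(R)$, for all $\beta$ and $R$.

All balls constructed below are centred at $\hat\theta$. The largest of finitely many such balls is therefore honest over the union of the corresponding classes. Let $\mathcal N=\{2^kN_0:k\ge0\}$.

**Lemma 2.2.** *Let $\nu>0$. For $N\in\mathcal N$ let $B_N$ be a nonnegative operator with $\|B_N\|_{HS}\le CN^\nu$, let $Q_N$ be a bounded operator, and let $\tau_N$ be a continuous seminorm. Put $q_N(h)=\langle Kh,B_NKh\rangle$, and assume that*
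$$\|\theta-g\|^2\le q_N(\theta-Q_Ng)+\tau_N(g)^2,\qquad\theta\in\Theta,\ g\in\ell^2,\ N\in\mathcal N.\tag{2.2}$$
*Then there is a ball, honest over $\Theta$, whose radius satisfies, for all $\theta\in\ell^2$ and $N\in\mathcal N$,*
$$\mathrm E_\theta\hat r^2\lesssim\mathrm E_\theta\big[q_N(\theta-Q_N\hat\theta)+\tau_N(\hat\theta)^2\big]+N^\nu/n .$$

*Proof.* With $b_l$ and $w_l$ the eigenvalues and eigenvectors of $B_N$, put
$$U_N=\sum_lb_l\big(\langle X''-KQ_N\hat\theta,w_l\rangle^2-2/n\big),\qquad v_N=CN^\nu/n .$$
Given $X'$, this is a convergent series of independent terms. Its mean is $\mu_N=q_N(\theta-Q_N\hat\theta)$, and its variance is at most $8v_N\mu_N+8v_N^2$. For $\lambda\ge1$ define
$$\hat r^2=\inf_{N\in\mathcal N}\big[4\max(U_N,\lambda v_N)+2\tau_N(\hat\theta)^2\big].$$
The bound on $\mathrm E_\theta\hat r^2$ follows from $\mathrm E(|U_N|\mid X')\lesssim\mu_N+v_N$.

Let $\theta\in\Theta$ and $d=\|\theta-\hat\theta\|$. If $d>\hat r$, then for some $N$,
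$$\tau_N(\hat\theta)^2<d^2/2,\qquad v_N<d^2/(4\lambda),\qquad U_N<d^2/4 .$$
The first two conditions depend on $X'$ only. By (2.2) they imply $\mu_N\ge d^2/2\ge v_N$. By Chebyshev's inequality the third then has conditional probability at most $64v_N/\mu_N\le128v_N/d^2$. As the $v_N$ form a geometric sequence, the sum of these probabilities is at most $32/(\lambda(1-2^{-\nu}))$. This is below $\gamma$ for large $\lambda$. ∎

**Corollary 2.3.** *Let $\Psi$ be any set of bases such that, for some $b\ge1$ and $C_0$,*
$$\|(I-E_M)P_N\|^2\le C_0N^b/M,\qquad M,N\ge1,\ \phi\in\Psi.\tag{2.3}$$
*Then there is a ball, honest over $\bigcup_{\phi\in\Psi}\Theta_{pt}^\phi$, such that for all $\theta$ and $N\in\mathcal N$,*
$$\mathrm E_\theta\hat r^2\lesssim\mathrm E_\theta\|\hat\theta-\theta\|^2+\sup_{\phi\in\Psi}t_N^\phi(\theta)^2+N^{b(1/2+2p)}/n .$$
*The ball is symmetric if $\Psi$ is closed under sign changes of the coordinates.*

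*Proof.* Let $\theta\in\Theta_{pt}^\phi$, $h=\theta-g$ and $\Lambda=1+\sqrt{L_0}$. The polished tail condition gives
$$\|h\|\le\|P_{\rho N}h\|+t_N^\phi(\theta)+t_N^\phi(g)\le\Lambda\big(\|P_{\rho N}h\|+t_N^\phi(g)\big).$$
For $M=\lceil4\Lambda^2C_0(\rho N)^b\rceil$ we have $\|P_{\rho N}h\|\le\|E_Mh\|+\|h\|/(2\Lambda)$. Hence (2.2) holds with
$$Q_N=I,\qquad B_N=8\Lambda^2K^{-2}E_M,\qquad\tau_N=\sqrt8\,\Lambda\sup_{\phi\in\Psi}t_N^\phi .$$
Here $\|B_N\|_{HS}\lesssim M^{1/2+2p}$, and $t_N^\phi(\hat\theta)\le t_N^\phi(\theta)+\|\hat\theta-\theta\|$. If $\tau_N$ is invariant under sign changes, then the construction commutes with simultaneous sign changes of $X$ and $Z'$. ∎

In particular, $\Psi=\{e\}$ gives a ball that is honest over $\Theta_{pt}^e$ and has size $O(\epsilon_n)$ on every $\mathcal S^\beta$.

## 3. Which bases can be added

We say that $\phi$ satisfies $(I_\nu)$ if for every $s>0$ there is a constant $C_s$ such that
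$$\operatorname{tr}\Gamma\le C_s\big(N^\nu\|K\Gamma K\|_{HS}+N^{-2s}\operatorname{tr}(\Gamma D^{2s})\big)\tag{$I_\nu$}$$
for all $N\ge1$ and all nonnegative operators $\Gamma$ with range in the span of finitely many $\phi_j$. For $\Gamma$ of rank one this is a conditional stability estimate for the inverse problem. Higher ranks account for perturbations that are hidden by being spread over many directions.

**Theorem 3.1.** *(i) Suppose that $\phi$ satisfies $(I_\nu)$ with $\nu>0$. For all $L_0,N_0,\rho$ and $\sigma_0>0$ there is a ball, honest over $\Theta_{pt}^\phi$, such that*
$$\mathrm E_\theta\hat r^2\lesssim\mathrm E_\theta\|\hat\theta-\theta\|^2+n^{-2\sigma/(2\sigma+\nu)}$$
*uniformly on $\{\theta:\sup_NN^\sigma t_N^\phi(\theta)\le R\}$, for every $\sigma\ge\sigma_0$ and $R$.*

*(ii) Let $\phi$ be efficient and $\nu\ge1+2p$. Then $(I_\nu)$ is necessary and sufficient for the following property: for all $L_0,N_0,\rho$ and $\beta_0>0$ there are sets that are honest over $\Theta_{pt}^e\cup\Theta_{pt}^\phi$ and have size $O(n^{-\beta/(2\beta+\nu)})$ on $\mathcal S^\beta$ for every $\beta\ge\beta_0$.*

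Thus an efficient basis can be added at no cost in rate if and only if it satisfies $(I_{1+2p})$.

*Proof.* (i) Choose $0<s<\sigma_0$ with $(2\rho)^{2s}(1-1/L_0)<1$. For $N\in\mathcal N$ let $G=\max(1,D/N)^s$. A parameter $\theta\in\Theta_{pt}^\phi$ satisfies $t_{2\rho M}^2\le(1-1/L_0)t_M^2$ for $M\ge N_0$. Summation over geometric blocks gives
$$\sum_{j>N}(j/N)^{2s}\langle\theta,\phi_j\rangle^2\lesssim t_{N+1}^\phi(\theta)^2 .$$
Consequently there is a constant $C_1$, independent of $N$, such that
$$\|Gh\|\le C_1\|h\|\qquad\text{for }h=\theta-P_Ng,\ \theta\in\Theta_{pt}^\phi,\ g\in\ell^2.\tag{3.1}$$

We first turn $(I_\nu)$ into a single quadratic form. Let $\varepsilon=1/(2C_1)$, and apply $(I_\nu)$ at a sufficiently large fixed multiple of $N$. This gives
$$\operatorname{tr}\Gamma\le C_2N^\nu\|K\Gamma K\|_{HS}+\varepsilon^2\operatorname{tr}(\Gamma G^2)=\max_B\operatorname{tr}(BK\Gamma K)+\varepsilon^2\operatorname{tr}(\Gamma G^2),$$
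where $B$ ranges over the nonnegative operators with $\|B\|_{HS}\le C_2N^\nu$. This set is convex and weakly compact. The expression is affine in $B$ and in $\Gamma$, and weakly continuous in $B$. By the minimax theorem [5], one operator $B$ works for all $\Gamma$ of trace one. Taking $\Gamma$ of rank one and passing to limits, we obtain
$$\|G^{-1}y\|^2\le\|Ty\|^2+\varepsilon^2\|y\|^2\quad\text{for all }y\in\ell^2,\qquad T=B^{1/2}KG^{-1}.\tag{3.2}$$

This form may be much larger than $\|Gh\|^2$, which would spoil the radius. We therefore replace $B$ by
$$B'=B^{1/2}(I+TT^*)^{-1}B^{1/2}.$$
Since $0\le B'\le B$, we still have $\|B'\|_{HS}\le C_2N^\nu$. For $h$ in the domain of $G$, put $x=Gh$ and $y=(I+T^*T)^{-1}x$. Then
$$q'(h):=\langle Kh,B'Kh\rangle=\langle x,T^*T(I+T^*T)^{-1}x\rangle=\|Ty\|^2+\|x-y\|^2 .$$
The middle expression shows that $q'(h)\le\|Gh\|^2$. By (3.2), $\|G^{-1}\|\le1$ and $\|y\|\le\|x\|$,
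$$\|h\|\le\|G^{-1}y\|+\|x-y\|\le\sqrt{2q'(h)}+\varepsilon\|Gh\| .$$

For $h$ as in (3.1) it follows that $\|h\|^2\le8q'(h)$. Hence (2.2) holds with $B_N=16B'$, $Q_N=P_N$ and $\tau_N=\sqrt2\,t_{N+1}^\phi$. If $t_j^\phi(\theta)\le Rj^{-\sigma}$ for all $j$, then, because $s<\sigma$,
$$\|G(\theta-P_N\hat\theta)\|^2+t_{N+1}^\phi(\hat\theta)^2\lesssim\|\hat\theta-\theta\|^2+N^{-2\sigma}.$$
Lemma 2.2 with $N\asymp n^{1/(2\sigma+\nu)}$ proves (i).

(ii) For sufficiency take the larger of the ball in (i), with $\sigma_0=\beta_0$, and the ball for $\Theta_{pt}^e$.

For necessity fix $s>0$. By Lemma 1.1 and rescaling, there is $\theta\in\mathcal S^s(R)$ that is self-similar of order $s$ in $\phi$. Take the sets provided for $\beta_0=s$ and $\rho\ge\rho_0$. As $D\ge I$, it suffices to prove $(I_\nu)$ for large $N$. By homogeneity we may assume that
$$N^\nu\|K\Gamma K\|_{HS}+N^{-2s}\operatorname{tr}(\Gamma D^{2s})=cN^{-2s},\qquad c=\min(\xi/2,\ \xi c_1^2/4).$$
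Then (2.1) holds, and $n\|K\Gamma K\|_{HS}\le\xi$ for $n=\lceil N^{2s+\nu}\rceil$. Lemma 2.1 yields
$$\operatorname{tr}\Gamma\lesssim\mathrm E_\theta\operatorname{diam}^2\hat C_n\lesssim n^{-2s/(2s+\nu)}\le N^{-2s},$$
with constants independent of $N$ and $\Gamma$. This is $(I_\nu)$. ∎

To verify $(I_\nu)$, it suffices to find for every $N$ an orthogonal projection $W$, on a finite-dimensional subspace of the range of $K$, such that
$$\|(I-W)P_N\|\le1/2,\qquad\|K^{-1}WK^{-1}\|_{HS}\lesssim N^\nu.\tag{3.3}$$
The first inequality gives $\|P_Nh\|\le\|Wh\|+\|h\|/2$, and hence
$$\|h\|^2\le4\|Wh\|^2+2N^{-2s}\|D^sh\|^2 .$$
Now average over $h\sim N(0,\Gamma)$ and use $\operatorname{tr}(W\Gamma)\le\|K^{-1}WK^{-1}\|_{HS}\|K\Gamma K\|_{HS}$.

If $p=0$, then $W=P_N$ satisfies (3.3) with $\nu=1/2$. In the direct problem every efficient basis can therefore be added at no cost.

## 4. Legendre polynomials

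In this section and the next we identify $\ell^2$ with $L^2[0,1]$ through
$$e_i(t)=\sqrt2\cos\big(\pi(i-\tfrac12)t\big).$$
The Volterra operator corresponds to $\kappa_i=1/(\pi(i-\frac12))$, but we allow any $p\ge0$. Let $\phi_j$ be the orthonormal Legendre polynomial of degree $j-1$ on $[0,1]$.

**Theorem 4.1.** *For all $L_0,N_0,\rho$ and $\beta_0>0$ there are balls, honest over $\Theta_{pt}^e\cup\Theta_{pt}^\phi$, whose size on $\mathcal S^\beta$ is at most of the order*
$$n^{-\beta/(2\beta+\max(1+2p,\,4p))}$$
*for every $\beta\ge\beta_0$. There are also symmetric honest balls with size at most of the order*
$$n^{-\beta/(1+2\beta+4p)} .$$
*For every $\beta>0$ and all sufficiently large $\rho$, the first order is a lower bound for the size of all sets that are honest over this union, and the second for all symmetric ones.*

So the Legendre basis can be added at no cost if and only if $p\le1/2$, and by a symmetric procedure if and only if $p=0$. The reason is that a polynomial of degree $N$ can oscillate at frequency $N^2$ near the boundary. The proof uses two lemmas.

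**Lemma 4.2.** *The Legendre basis is efficient, and $\|P_Ne_i\|\lesssim N/i$. For every integer $r\ge1$ and all large $N$ there is a polynomial $\psi_N$ of degree less than $N$ and norm one such that*
$$|\langle\psi_N,e_i\rangle|\le C_rN^{-1}\min\{(i/N^2)^r,\ N^2/i\}.\tag{4.1}$$
*Moreover, $\langle\psi_N,e_i\rangle=O(i^{-r})$ for fixed $N$.*

*Proof.* For $i\le N/10$, Taylor's formula gives
$$\|(I-P_N)e_i\|\le\sqrt2\,(\pi i)^N/N!\le\sqrt2\,(0.9)^N .$$
Splitting $\theta$ at the coordinate $N/10$ proves efficiency.

We use two facts on Bessel functions ([16], §§3.32 and 13.74):
$$\Big|\int_0^1\phi_j(t)\exp(\mathrm i\omega t)\,dt\Big|^2=\frac{(2j-1)\pi}{\omega}J_{j-1/2}^2(\omega/2),$$
$$J_\mu^2(x)\le\frac{2}{\pi\sqrt{x^2-\mu^2}}\qquad(x>\mu\ge1/2).$$
They give $\langle\phi_j,e_i\rangle^2\lesssim j/i^2$ for $i\ge2j$. Hence $\|P_Ne_i\|\lesssim N/i$ for $i\ge2N$. For smaller $i$ this bound is trivial.

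The formula
$$F(\sin^2\vartheta)=\frac{\sin((2m+1)\vartheta)}{(2m+1)\sin\vartheta}$$
defines a polynomial $F$ of degree $m$ with $F(t)^2\le\min(1,1/(m^2t))$ on $[0,1]$. Put
$$u(t)=t^{2r}(1-t)^{2r}F(t)^{4r+4},$$
with $m\asymp N$ such that $u$ has degree less than $N$. Then $\int_0^1|u|\lesssim m^{-4r-2}$.

At $t_0=\sin^2(1/(2m+1))\asymp m^{-2}$ we have $F(t_0)\ge\sin1$, so that $u(t_0)\gtrsim m^{-4r}$. Taylor's formula and the Cauchy–Schwarz inequality give $u(t_0)\le t_0^{r-1/2}\|u^{(r)}\|$. Therefore $\|u^{(r)}\|\gtrsim m^{-2r-1}$.

Let $\psi_N=u^{(r)}/\|u^{(r)}\|$. Moving the $r$ derivatives to $e_i$ by partial integration gives $|\langle\psi_N,e_i\rangle|\lesssim i^rm^{-2r-1}$. The other bound in (4.1) follows from $\|P_Ne_i\|\lesssim N/i$. Finally, $\psi_N$ vanishes to order $r$ at both endpoints, so $r$ partial integrations in the opposite direction give the last assertion. ∎

Fix $\beta>0$. Choose $\zeta\in(0,1)$ and an integer $r$ such that
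$$(2-\zeta)(1+4\beta+4p)>2(1+2\beta+4p),\qquad2r\zeta>1+4p,\qquad r>\beta+p+1.\tag{4.2}$$
We treat two cases together. In the *general case* $\hat C_n$ is arbitrary and $\nu=4p$. In the *symmetric case* $\hat C_n$ is symmetric and $\nu=1+4p$. In both cases put
$$\delta_n=n^{-\beta/(2\beta+\nu)},\qquad N=N(n)=\lceil n^{1/(2\beta+\nu)}\rceil .$$

**Lemma 4.3.** *Let $\theta$ satisfy (1.2), let $0<\eta<1$, and let $\theta'=\theta+\eta N^{-\beta}\psi_N+w$. Then, uniformly in $\|w\|\le1/n$,*
$$P_\theta\big(\theta\in\hat C_n,\ \operatorname{diam}\hat C_n<\eta\delta_n/2\big)+P_{\theta'}(\theta'\in\hat C_n)\le1+C\eta+o(1).$$
*The constant $C$ does not depend on $\theta$ or $\eta$.*

*Proof.* The vector $w$ changes distances by $o(\delta_n)$ and total variation distances by $O(n^{-1/2})$, so we ignore it in the estimates. From (4.1), for $M\le N^2$,
$$\|K\psi_N\|^2\lesssim N^{-4p},\qquad\sum_i\kappa_i^4\langle\psi_N,e_i\rangle^4\lesssim N^{-2-8p},\qquad\|E_M\psi_N\|^2\lesssim(M/N^2)^{2r}.\tag{4.3}$$
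In the general case the two events are disjoint for large $n$. The total variation distance between $P_\theta$ and $P_{\theta'}$ is at most $\sqrt n\|K(\theta-\theta')\|\lesssim\eta$, which proves the assertion.

In the symmetric case let $M=\lceil N^{2-\zeta}\rceil$. For $g\in\ell^2$ let $O(g)$ be the orbit of $g$ under sign changes of the coordinates $i>M$. Let $\bar P_g$ be the mixture over this orbit with independent uniform signs. Its $\chi^2$-divergence from $P_{E_Mg}$ is
$$\prod_{i>M}\cosh(n\kappa_i^2g_i^2)-1\le\exp\Big(\tfrac12n^2\sum_{i>M}\kappa_i^4g_i^4\Big)-1 .$$
For $g=\theta$ this tends to zero, by (1.2) and (4.2). For $g=\theta'$ it is at most $C\eta^4+o(1)$, by (4.3). Furthermore,
$$n\|KE_M(\theta-\theta')\|^2\lesssim N^{1+4p-2r\zeta}\to0 .$$
Thus the total variation distance between $\bar P_\theta$ and $\bar P_{\theta'}$ is at most $C\eta+o(1)$.

The distance between the two orbits is at least
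$$t_{M+1}^e(\theta')-t_{M+1}^e(\theta)=\eta\delta_n(1+o(1)).$$
For large $n$ the events
$$\{\hat C_n\text{ meets }O(\theta),\ \operatorname{diam}\hat C_n<\eta\delta_n/2\},\qquad\{\hat C_n\text{ meets }O(\theta')\}$$
are therefore disjoint. By symmetry, their probabilities under $\bar P_\theta$ and $\bar P_{\theta'}$, respectively, are at least the two probabilities in the lemma. ∎

*Proof of Theorem 4.1.* For the lower bounds take $\theta$ as in Lemma 1.1, rescaled to lie in $\mathcal S^\beta(R)$. Take $\rho\ge\rho_0$, $\eta\le c_1/2$ and $w=0$. By (1.1), both $\theta$ and $\theta'$ belong to $\Theta_{pt}^\phi$. Lemma 4.3 gives
$$P_\theta(\operatorname{diam}\hat C_n\ge\eta\delta_n/2)\ge1-2\gamma-C\eta-o(1),$$
which is bounded away from zero for small $\eta$. Together with the lower bound $\epsilon_n$ of Section 1, this proves both lower bounds.

For the symmetric upper bound let $\Psi$ consist of all sign changes of $e$ and $\phi$. Lemma 4.2 gives (2.3) with $b=2$. Since $\mathcal S^\beta(R)$ is invariant under sign changes, the tails of its elements are $O(N^{-\beta})$ uniformly over $\Psi$. Now apply Corollary 2.3.

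For the general upper bound it suffices, by Theorem 3.1, to verify (3.3) with exponent $\max(1+2p,4p)$. By Lemma 4.2,
$$\|\Delta_kP_N\|_{HS}^2\lesssim N^22^{-k}.$$
Choose $k_*$ with $2^{k_*}\asymp N^2$ such that the sum of these squared norms over $k>k_*$ is at most $1/8$. For $k\le k_*$ let $W_k$ project on the left singular vectors of $\Delta_kP_N$ whose squared singular value exceeds $1/(16(k_*-k+1)^2)$. These thresholds sum to less than $1/8$. Hence the orthogonal projection $W=\sum_kW_k$ satisfies $\|(I-W)P_N\|^2\le1/4$.

The rank of $W_k$ is at most $N$, and also at most a multiple of $2^{k_*-k}(k_*-k+1)^2$. Therefore
$$\|K^{-1}WK^{-1}\|_{HS}^2\lesssim\sum_{k\le k_*}2^{4pk}\min\{N,\ 2^{k_*-k}(k_*-k+1)^2\}.$$
If $p>1/4$, the second term of the minimum gives $O(N^{8p})$. If $0<p\le1/4$, the first term gives $O(N^{1+8p})$, and if $p=0$ it gives $O(N\log(2N))$. The last two bounds are $O(N^{2+4p})$. ∎

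The loss is not confined to exceptional parameters. The proof shows that the diameter is at least of order $\delta_n$, with probability bounded away from zero, at $\Pi_\beta$-almost every $\theta$, once $\rho\ge\rho_0(\theta)$.

## 5. Credible sets at a fixed parameter

Giving up uniformity of the coverage does not remove the obstruction.

**Theorem 5.1.** *Let $\delta_n=n^{-\beta/(2\beta+4p)}$, or let $\hat C_n$ be symmetric and $\delta_n=n^{-\beta/(1+2\beta+4p)}$. Suppose that*
$$P_\theta(\theta\in\hat C_n)\to1,\qquad\operatorname{diam}\hat C_n=o_{P_\theta}(\delta_n)$$
*for every $\theta$ that is self-similar of order $\beta$ in the eigenbasis. Then there is a parameter $\theta^*$, self-similar of order $\beta$ in the Legendre basis, such that*
$$\liminf_{n\to\infty}P_{\theta^*}(\theta^*\in\hat C_n)=0 .$$

*Proof.* Take $\theta^0$ as in Lemma 1.1, with lower constant $c_1\le1$ in the Legendre basis. Put $n_0=1$ and $\eta_l=c_12^{-l-1}$. For $l\ge1$ define
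$$\theta^l=\theta^{l-1}+\eta_lN(n_l)^{-\beta}\psi_{N(n_l)},$$
where $n_l$ is chosen as follows. Each polynomial added so far has coordinates $O(i^{-r})$ with $r>\beta+1$. Hence $\theta^{l-1}$ satisfies (1.2) and is self-similar of order $\beta$ in $e$. By the hypothesis and Lemma 4.3, there is $n_l>n_{l-1}$ such that $N(n_l)^{-\beta}\le1/n_{l-1}$ and
$$P_{\theta^l+w}(\theta^l+w\in\hat C_{n_l})\le(C+1)\eta_l\qquad\text{for all }\|w\|\le1/n_l .$$
The limit $\theta^*$ of the $\theta^l$ satisfies $\|\theta^*-\theta^l\|\le1/n_l$. Its coverage therefore tends to zero along $(n_l)$. It is self-similar in the Legendre basis because
$$\sup_jj^\beta t_j^\phi(\theta^*-\theta^0)\le\sum_l\eta_l=c_1/2.\qquad∎$$

Consider the empirical Bayes balls of [14] or the hierarchical Bayes balls of [15], with prior regularity restricted to $[0,A]$ and $\beta\le A$. They are symmetric. By Section 3 of [14] and Section 1 of [15], they cover each parameter with a polished tail in $e$, with probability tending to one, once the blow-up factor is large enough. Their radius before blow-up is $O_P(n^{-\beta'/(1+2\beta'+2p)})$ on Sobolev balls of any order $\beta'<\beta$.

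For $p>0$, Theorem 5.1 thus applies with the blow-up factor $L_n=n^c$, for any
$$0<c<\frac{\beta}{1+2\beta+2p}-\frac{\beta}{1+2\beta+4p}.$$
Even after this polynomial enlargement, the coverage at some self-similar Legendre series tends to zero along a subsequence. For $p=0$ the theorem gives no information on these balls.

## 6. Bases with a different smoothness scale

We return to general bases and drop efficiency. Fix $0<\sigma\le\beta$, $b\ge1$ and $C_0\ge1$. Let $\Phi$ be the set of all bases that satisfy (2.3) and
$$\sup_{\theta\in\mathcal S^\beta(1)}t_N^\phi(\theta)\le C_0N^{-\sigma},\qquad N\ge1.\tag{6.1}$$
This set contains $e$. Roughly, the $N$th vector of a basis in $\Phi$ involves frequencies between $N^{\sigma/\beta}$ and $N^b$.

**Theorem 6.1.** *(i) For every $\phi\in\Phi$ there are balls, honest over $\Theta_{pt}^e\cup\Theta_{pt}^\phi$, whose size on $\mathcal S^\beta$ is at most of the order*
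$$\epsilon_n+n^{-\sigma/(2\sigma+1/2+2pb)} .$$

*(ii) There are balls, honest over $\bigcup_{\phi\in\Phi}\Theta_{pt}^\phi$, whose size on $\mathcal S^\beta$ is at most of the order*
$$\epsilon_n+n^{-\sigma/(2\sigma+b/2+2pb)} .$$

*If $C_0$ and $\rho$ are sufficiently large, then the order in (ii) is optimal, and the order in (i) is optimal for some $\phi\in\Phi$ that is a reordering of $e$.*

*Proof.* The upper bound in (ii) is Corollary 2.3. For (i) let $W$ project on the range of $E_MP_N$, where $M=\lceil4C_0N^b\rceil$. Its rank is at most $N$, so (3.3) holds with $\nu=1/2+2pb$. Apply Theorem 3.1(i).

For the lower bounds, the term $\epsilon_n$ was treated in Section 1. Put $i_l=2\lfloor l^b\rfloor+1$ for $l\ge1$, and define
$$w(i)=\begin{cases}i^{\beta/\sigma},&i\in\{2,4,8,\ldots\},\\ i^{1/b},&i\in\{i_1,i_2,\ldots\},\\ i,&\text{otherwise.}\end{cases}$$
Let $\phi$ list the $e_i$ in order of increasing $w(i)$. As $\#\{i:w(i)\le x\}\asymp x$, the position of $e_i$ is of order $w(i)$. Since $i^{1/b}\le w(i)\le i^{\beta/\sigma}$, we have $\phi\in\Phi$ for large $C_0$.

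Let $\theta_i$ be a small multiple of $i^{-\beta}$ for $i\in\{2,4,8,\ldots\}$, and zero otherwise. Then $\theta\in\mathcal S^\beta(R)$, and $\theta$ is self-similar of order $\sigma$ in $\phi$.

For (i) let $\Gamma$ be $cN^{-2\sigma-1}$ times the projection on the coordinates $i_l$ with $N<l\le2N$. Then (2.1) holds for small $c$, and
$$\operatorname{tr}\Gamma=cN^{-2\sigma},\qquad\|K\Gamma K\|_{HS}\lesssim cN^{-2\sigma-1/2-2pb}.$$
Apply Lemma 2.1 with $N\asymp n^{1/(2\sigma+1/2+2pb)}$.

For (ii) let $\Gamma$ be the multiple, with trace $cN^{-2\sigma}$, of the projection on the odd coordinates in $(N^b,4N^b]$. Then
$$\|K\Gamma K\|_{HS}\lesssim cN^{-2\sigma-b/2-2pb}.$$
For $h$ in the range of $\Gamma$, let $\phi^h$ be the Gram–Schmidt orthonormalization of
$$\phi_1,\ldots,\phi_N,\ h,\ \phi_{N+1},\ldots,$$
with the one dependent vector omitted.

The span of the first $j$ vectors of $\phi^h$ is unchanged for $j\le N$. For $j>N$ it contains $\phi_1,\ldots,\phi_{j-1}$ and lies in the span of $\phi_1,\ldots,\phi_j,h$. Hence $\phi^h\in\Phi$, with $C_0$ independent of $h$ and $N$.

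The vectors $e_2,e_4,e_8,\ldots$ are unchanged and move by at most one position. Thus $\theta$ is self-similar of order $\sigma$ in $\phi^h$, with uniform constants. As $h$ lies in the span of the first $N+1$ vectors of $\phi^h$, (1.1) shows that $\theta+h\in\Theta_{pt}^{\phi^h}$ whenever $N^\sigma\|h\|$ is small enough. For small $c$ this has probability at least $1-\xi$ under $N(0,\Gamma)$. Lemma 2.1 with $N\asymp n^{1/(2\sigma+b/2+2pb)}$ completes the proof. ∎

Write $a=\beta/\sigma$, and let the constants be large. Every single basis in $\Phi$ can be added at no cost if and only if $a(1+4pb)\le2+4p$. All can be added simultaneously if and only if $ab(1+4p)\le2+4p$. In the direct problem these conditions read $a\le2$ and $ab\le2$. The reordering with $a=1$ and large $b$ shows that for every $p>0$ some efficient basis cannot be added at no cost.

A concrete example is the mirror image $\phi_j(t)=e_j(1-t)$ of the cosine basis of Section 4. Direct integration gives
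$$|\langle\phi_j,e_i\rangle|=\begin{cases}2/(\pi(i+j-1)),&i+j\text{ even},\\ 2/(\pi|i-j|),&i+j\text{ odd}.\end{cases}$$
This implies (2.3) with $b=1$, and
$$t_N^\phi(\theta)\lesssim\sum_k\|\Delta_k\theta\|\min\{1,(2^k/N)^{1/2}\}.$$
So (6.1) holds with $\sigma=1/2$ for every $\beta>1/2$. Moreover, $e_1$ is self-similar of order $1/2$ in $\phi$.

Apply Lemma 2.1 at a multiple of $e_1$. Take for $\Gamma$ a small multiple of $N^{-2}$ times the projection on an $N$-dimensional subspace of the range of $P_{2N}$ that is orthogonal to $e_1,\ldots,e_N$. Then (2.1) holds, $\operatorname{tr}\Gamma\asymp1/N$ and $\|K\Gamma K\|_{HS}\lesssim N^{-3/2-2p}$. Together with Theorem 6.1(i), this shows that for $\beta>1/2$ and large $\rho$ the optimal size for this pair is
$$\epsilon_n+n^{-1/(3+4p)} .$$
Even in the direct problem, a set that covers the polished tails of the cosine basis and of its mirror image cannot shrink faster than $n^{-1/3}$ at the function $e_1$.

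## 7. Earlier work

The polished tail condition was introduced in [14]. It extends self-similarity conditions for confidence bands, such as that of Giné and Nickl [6]. Belitser [1] and Nickl and Szabó [10] weakened the conditions for honest adaptive balls, and Rousseau and Szabó [13] extended the coverage results to sieve priors in general models. These conditions refer to one basis or one sequence of approximating spaces. Gugushvili, van der Vaart and Yan [7] obtained contraction rates for priors that are not built on the eigenbasis. They assume matching Jackson and Bernstein inequalities, which polynomials do not satisfy in the ordinary Sobolev scale. We know of no earlier result on honesty over the polished tail classes of several bases.

Several of the tools are classical. The lower bound on the diameter by a testing problem, and the construction by sample splitting and risk estimation, follow Robins and van der Vaart [11]. The factor two in Section 6 is the familiar range of adaptation for $\ell^2$-confidence balls [2, 3, 11]. The exponent $1/2+2p$ is that of signal detection in diagonal inverse problems [9]. The selection of quadratic tests by convex optimization is treated in [8]. The polynomials $\psi_N$ are of the kind used to show that Markov's inequality is sharp. The proof of Theorem 5.1 is a gliding hump argument, as is the counterexample in [14].

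The new results are the criterion $(I_\nu)$, the exact rates in Theorems 4.1 and 6.1, and the counterexample of Theorem 5.1.
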